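# Strong convergence of an inertial projection and contraction method for monotone variational inequalities that may have no solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in a real Hilbert space without assuming that a solution exists. The operator is monotone on the feasible set and Lipschitz continuous on bounded sets. We couple the inertial projection and contraction method of Thong, Vinh and Cho with a second sequence that estimates the minimal residual vector $v$. The estimates always converge strongly to $v$. The iterates converge strongly if and only if the residual attains its infimum, and their limit is the least-squares solution selected by the viscosity map. For a solvable problem this is the usual viscosity solution.

If the infimum is attained and the operator is globally Lipschitz, the error in $v$ is $o(1/n)$. A refinement that uses the Lipschitz constant then gives feasible points with the same strong limit and with residual vectors within $o(1/n)$ of $v$. The accompanying dimension-free worst-case bound $O(1/n)$ has optimal order among deterministic methods.

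## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$. The variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1}$$

Its solution set is written $VI(C,A)$. With $N_C$ the normal cone and $M=A+N_C$, problem (1) reads $0\in Mx^*$.

For monotone $L$-Lipschitz operators, the classical methods are those of Korpelevich [14] and Tseng [27], and the projection and contraction method of He [13] and Sun [24]. Dong et al. [12] added the inertial step of Alvarez and Attouch [1] to the last of these. Thong, Vinh and Cho [26] then added Moudafi's viscosity step [16], with a contraction $f$ and $\lambda<1/L$:

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda Aw_n),\\ d_n=w_n-y_n-\lambda(Aw_n-Ay_n),\qquad \theta_n=(1-\lambda L)\|w_n-y_n\|^2/\|d_n\|^2,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(w_n-\theta_nd_n).\end{cases}\tag{2}$$

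They assume $\beta_n\to0$, $\sum\beta_n=\infty$ and $\|w_n-x_n\|\le\epsilon_n$, where $\epsilon_n=o(\beta_n)$ is summable. Their theorem states that if $VI(C,A)\ne\emptyset$, then $x_n$ converges strongly to the point $p=P_{VI(C,A)}f(p)$.

Related strong convergence theorems cover uniformly continuous operators [23], and pseudomonotone operators with unknown $L$ [25]. For monotone Lipschitz problems, anchored extragradient methods reach a residual of order $O(1/n)$ and can be made strongly convergent [7, 9, 15, 29]. The fast optimistic method of [8] has residual $o(1/n)$ and converges weakly. All these results assume that a solution exists. This fails, for example, for the optimality system of an infeasible or unbounded convex program, and the iterates (2) are then unbounded (Remark 2).

We remove this assumption. Let $v$ be the element of least norm in $\overline{\operatorname{ran}}\,M$, and put

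$$\Gamma=M^{-1}(v)=VI(C,A-v)=\operatorname*{argmin}_{x\in C}\ \operatorname{dist}(0,Mx).\tag{3}$$

We call the points of $\Gamma$ *least-squares solutions*. If (1) is solvable, then $v=0$ and $\Gamma=VI(C,A)$.

Correcting an unsolvable problem by the smallest possible shift is an established idea. It appears in Popov's work on approximate roots of monotone mappings [20] and in the normal problem of Bauschke, Hare and Moursi [5]. We claim neither this notion nor the general plan of estimating the shift and solving the shifted problem.

For a nonexpansive map $T$, the minimal vector $v$ of $I-T$ can be recovered from the iterates of $T$ [3, 19]. Park and Ryu [18] obtained the optimal order $O(1/n)$ for this task; see [2] for linear programming. Generalized solutions themselves have been computed for affine maps [17], and for convex optimization by Douglas–Rachford and augmented Lagrangian methods [6, 10, 11]. These analyses use nonexpansive maps or proximal subproblems, whereas the explicit step in (2) need not be nonexpansive. Moreover, for a nonlinear operator, removing the drift from the iterates can give a wrong limit even when $v$ is known (Example 1).

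Our method runs two projection and contraction sequences for the same shifted operator. Their scaled difference determines the shift. We prove the following.

- If $A$ is monotone on $C$ and Lipschitz on bounded sets, the shifts converge strongly to $v$. The iterates converge strongly to $p=P_\Gamma f(p)$ if $\Gamma\neq\emptyset$, and are unbounded otherwise (Theorem 1). All sequences $\beta_n,\epsilon_n$ allowed in [26] remain allowed, and no Lipschitz constant is used.
- If, in addition, $A$ is globally Lipschitz and $\Gamma\ne\emptyset$, the shifts have error $o(1/n)$. With $L$ known, $O(n)$ evaluations and projections give $\bar x_n\in C$ and $\bar v_n\in M\bar x_n$ with $\bar x_n\to p$ and $\|\bar v_n-v\|=o(1/n)$ (Theorem 2). For solvable problems, this combines strong convergence to the prescribed solution with an $o(1/n)$ residual.
- No deterministic method improves the dimension-free worst-case order $1/n$ (Theorem 3).

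We know of no earlier explicit method that combines strong convergence to a prescribed least-squares solution with this rate for general monotone Lipschitz problems.

Section 2 collects the tools, and Section 3 contains the algorithms and their analysis. Section 4 gives examples.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $K$, the projection $z=P_Kx$ is characterized by $z\in K$ and $\langle x-z,y-z\rangle\le0$ for all $y\in K$. We also use

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{4}$$

**Lemma 1** ([4, 22]). *Let $A$ be continuous and monotone on $C$. Then $M=A+N_C$ is maximal monotone. Consequently, $\overline{\operatorname{ran}}\,M$ and all the sets $Mx$, $M^{-1}(m)$ are closed and convex. If $m_n\in My_n$, $y_n\rightharpoonup y$ and $m_n\to m$, then $m\in My$.*

Thus $v$ is well defined and (3) holds. For $m\in\operatorname{ran}M$, put $\Delta(m)=(\|m\|^2-\|v\|^2)^{1/2}$. Since $v$ is the projection of $0$ onto $\overline{\operatorname{ran}}\,M$ and $\Delta(m)^2=\|m-v\|^2+2\langle m-v,v\rangle$, we have

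$$0\le\langle m-v,v\rangle\le\tfrac12\Delta(m)^2,\qquad\|m-v\|\le\Delta(m),\qquad\inf_{m\in\operatorname{ran}M}\Delta(m)=0.\tag{5}$$

**Lemma 2.** *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-a_n)s_n+a_nb_n$, where $a_n\in(0,1)$ and $\sum a_n=\infty$. If $\limsup b_n\le b$ for some $b\in[0,\infty)$, then $\limsup s_n\le b$.*

The case $b=0$ is in [28]. The general case follows by applying it to $\max\{s_n-b,0\}$.

## 3 Main results

In this section, $A:H\to H$ is monotone on $C$ and Lipschitz continuous on bounded subsets of $H$. The map $f:H\to H$ is a contraction with constant $\kappa\in[0,1)$. Neither $VI(C,A)$ nor $\Gamma$ is assumed nonempty. Fix $\lambda>0$ and $\sigma\in(0,1)$, and put

$$\mu=\frac{\lambda}{1-\sigma},\qquad\nu=1-\kappa.$$

We first define a projection and contraction step for $A-b$, with the usual backtracking rule (cf. [27]). Given $w,b\in H$, let $\tau$ be the largest number in $\{\lambda,\lambda/2,\lambda/4,\dots\}$ for which

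$$y=P_C\big(w-\tau(Aw-b)\big)\quad\text{satisfies}\quad\tau\|Aw-Ay\|\le\sigma\|w-y\|.$$

Set

$$d=\frac{w-y}{\tau}-(Aw-Ay),\qquad h=\frac{(1-\sigma)\|w-y\|^2}{\tau\|d\|^2},$$

with $h=\tau$ if $d=0$. We write $(y,d,h)=\mathrm{PC}(w,b)$.

**Algorithm 1.**

**Initialization.** Choose $\beta_n\in(0,1)$ and $\epsilon_n\ge0$ with

$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\epsilon_n=o(\beta_n).$$

Take any $x_0,x_1,v_1\in H$, and set $t_1=8\mu$ and $u_1=x_1-t_1v_1$.

**Step 1.** Choose $\alpha_n$ with $|\alpha_n|\|x_n-x_{n-1}\|\le\epsilon_n$, and set $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Compute $(y_n,d_n,h_n)=\mathrm{PC}(w_n,v_n)$ and

$$\gamma_n=\min\Big\{h_n,\frac{\nu\beta_nt_n}{32}\Big\},\qquad z_n=w_n-\gamma_nd_n,\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)z_n.$$

**Step 3.** Compute $(y_n',d_n',h_n')=\mathrm{PC}(u_n,v_n)$ and

$$u_{n+1}=u_n-h_n'\Big(d_n'+\frac{v_n}2\Big),\qquad t_{n+1}=t_n+\frac{h_n'}2,\qquad v_{n+1}=\frac{x_{n+1}-u_{n+1}}{t_{n+1}}.$$

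Increase $n$ by one and return to Step 1.

**Remark 1.** If $A$ is $L$-Lipschitz and $\sigma=\lambda L<1$, no backtracking occurs. Deleting Step 3 and setting $v_n=0$, $\gamma_n=h_n$ then gives (2). So an iteration of Algorithm 1 costs two steps of the type used in (2). It also uses the contraction constant $\kappa$.

**Lemma 3.** *The step $(y,d,h)=\mathrm{PC}(w,b)$ is well defined. With $e=w-y$ and $\pi=h\|d\|^2$, the following hold.*

(a) *We have $b+d\in My$, and*
$$\tfrac14(1-\sigma)\tau\le h\le\mu,\qquad h\|d\|\le\|e\|,\qquad\|e\|^2/\mu\le\pi\le\langle d,e\rangle.$$

(b) *If $w$ and $b$ range over bounded sets, then $y$ stays bounded and $h$ stays bounded away from zero. If $A$ is $L$-Lipschitz on $H$, then always $\tau\ge\tau_*:=\min\{\lambda,\sigma/(2L)\}$.*

(c) *If $m\in Mq$, $t\ge0$ and $W=w-q+tv$, then*
$$\langle d,W\rangle\ge\pi-\langle b-m,W-e\rangle-\tfrac t2\Delta(m)^2.$$

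*Proof.* Every trial point lies within $\lambda\|Aw-b\|$ of $P_Cw$. For bounded $w$ and $b$, the points $w$ and all trial points therefore lie in a bounded set, on which $A$ has some Lipschitz constant $L'>0$. Every $\tau\le\sigma/L'$ passes the test. Hence the search stops with $\tau\ge\min\{\lambda,\sigma/(2L')\}$.

The definition of $y$ gives $e/\tau-Aw+b\in N_C(y)$, that is, $b+d\in My$. The test gives

$$(1-\sigma)\|e\|\le\tau\|d\|\le2\|e\|,\qquad\langle d,e\rangle\ge(1-\sigma)\|e\|^2/\tau=\pi.$$

These inequalities and $\tau\le\lambda$ prove (a), and then (b).

For (c), monotonicity gives $\langle b+d-m,y-q\rangle\ge0$. Applying (5) to both $b+d$ and $m$ gives $\langle b+d-m,v\rangle\ge-\Delta(m)^2/2$. Since $y-q+tv=W-e$, it follows that

$$\langle b+d-m,W-e\rangle\ge-\tfrac t2\Delta(m)^2.$$

Adding $\langle d,e\rangle\ge\pi$ proves (c). □

For $q\in C$, define

$$R(q)=\|x_1-q\|+t_1\|v_1-v\|+\frac1\nu\Big(2\|f(q)-q\|+12\sup_n\frac{\epsilon_n}{\beta_n}\Big).$$

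**Theorem 1.** *Under the assumptions of this section, Algorithm 1 has the following properties.*

(a) *We have $t_n\to\infty$ and $v_n\to v$. For all $q\in C$, $m\in Mq$ and $n\ge1$,*
$$\|x_n-q\|\le R(q)+4t_n\Delta(m),\qquad\|v_n-v\|\le\frac{3R(q)}{t_n}+12\Delta(m).\tag{6}$$

(b) *If $\Gamma\ne\emptyset$, then $x_n$ converges strongly to the unique point $p$ with $p=P_\Gamma f(p)$, and $t_n\|v_n-v\|\to0$.*

(c) *If $\Gamma=\emptyset$, then $\{x_n\}$ is unbounded.*

(d) *If $A$ is $L$-Lipschitz on $H$, then $(1-\sigma)\tau_*n/8\le t_n\le8\mu n$. If also $\Gamma\neq\emptyset$, then $\|v_n-v\|=o(1/n)$.*

*Proof.* Fix $q\in C$ and $m\in Mq$. Write $\Delta=\Delta(m)$, $R=R(q)$ and

$$X_n=x_n-q,\qquad U_n=u_n-q+t_nv,\qquad\delta_n=v_n-v,\qquad\pi_n=h_n\|d_n\|^2.$$

Thus $u_n$ is compared with the moving point $q-t_nv$. The definition of $v_n$ gives

$$t_n\delta_n=X_n-U_n.\tag{7}$$

Note that $t_n\ge8\mu$ for all $n$.

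**Claim 1.** With $a_n=h_n'/(4t_n)\in(0,1)$,

$$\|U_{n+1}\|^2\le(1-a_n)\|U_n\|^2+a_n\big(2\|X_n\|^2+24t_n^2\Delta^2\big).$$

In this claim we drop the index $n$ and the primes, and put $e=u_n-y_n'$ and $\pi=h\|d\|^2$. Step 3 gives $U_{n+1}=U-h(d+\delta/2)$. Therefore

$$J:=\frac{\|U_{n+1}\|^2-\|U\|^2}{h}=-2\langle d,U\rangle-\langle\delta,U\rangle+\pi+h\langle d,\delta\rangle+\frac h4\|\delta\|^2.$$

Apply Lemma 3(c) with $W=U$. Since $v_n-m=\delta-(m-v)$ and $\|m-v\|\le\Delta$, it yields

$$-2\langle d,U\rangle\le-2\pi+2\langle\delta,U\rangle+2\Delta\|U\|+2(\|\delta\|+\Delta)\|e\|+t\Delta^2.$$

By Lemma 3(a), we obtain

$$J\le\langle\delta,U\rangle+2\Delta\|U\|+t\Delta^2+\frac\mu4\|\delta\|^2+\Big[(3\|\delta\|+2\Delta)\|e\|-\frac{\|e\|^2}\mu\Big].$$

The bracket is at most $\frac\mu4(3\|\delta\|+2\Delta)^2\le\frac\mu4(15\|\delta\|^2+10\Delta^2)$. Using $t\ge8\mu$, we get

$$J\le\langle\delta,U\rangle+\frac t2\|\delta\|^2+2\Delta\|U\|+2t\Delta^2.$$

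By (7), the first two terms add up to $(\|X\|^2-\|U\|^2)/(2t)$. Also $2\Delta\|U\|\le\|U\|^2/(4t)+4t\Delta^2$. Hence

$$J\le\frac{2\|X\|^2-\|U\|^2+24t^2\Delta^2}{4t},$$

which is the claim.

**Claim 2.** With $Y_n=\|X_n\|+\|U_n\|+t_n\Delta$,

$$\|z_n-q\|^2\le\|w_n-q\|^2+\frac{\nu\beta_n}{16}Y_n\Big(\|w_n-q\|+\frac{Y_n}8\Big)-\frac{\gamma_n\pi_n}2.$$

Let $\eta=\|v_n-m\|$. By (5) and (7), $\eta\le Y_n/t_n$. Expand $\|w_n-q-\gamma_nd_n\|^2$, and use $\gamma_n\le h_n$ and Lemma 3(c) with $t=0$. This gives

$$\|z_n-q\|^2\le\|w_n-q\|^2-\gamma_n\pi_n+2\gamma_n\eta\big(\|w_n-q\|+\|w_n-y_n\|\big).$$

Since $2\eta\|w_n-y_n\|\le2\eta\sqrt{\mu\pi_n}\le\pi_n/2+2\mu\eta^2$, we have

$$\|z_n-q\|^2\le\|w_n-q\|^2+2\gamma_n\eta\big(\|w_n-q\|+\mu\eta\big)-\frac{\gamma_n\pi_n}2.$$

The claim follows from $\gamma_n\eta\le\nu\beta_nY_n/32$ and $\mu\eta\le Y_n/8$.

**Claim 3.** With $B_n=R+4t_n\Delta$, we have $\|X_n\|\le B_n$ and $\|U_n\|\le2B_n$ for all $n$.

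For $n=1$ this follows from (7). Assume it for $n$, and write $B=B_n$. Since $2B^2+24t_n^2\Delta^2\le4B^2$, Claim 1 gives $\|U_{n+1}\|\le2B$.

The definition of $R$ gives $\epsilon_n\le\nu\beta_nB/12$. Hence

$$\|w_n-q\|\le\tfrac{13}{12}B,\qquad\|w_n-q\|^2\le B^2+3B\epsilon_n\le B^2+\tfrac14\nu\beta_nB^2.$$

As $Y_n\le4B$, Claim 2 yields $\|z_n-q\|^2\le B^2+\frac34\nu\beta_nB^2$. Next, $\|f(q)-q\|\le\nu B/2$ and $\kappa+\nu=1$, so

$$\|f(x_n)-q\|^2\le(\kappa B+\nu B/2)^2\le(\kappa+\nu/4)B^2.$$

By convexity of the squared norm,

$$\|X_{n+1}\|^2\le\Big(\beta_n\big(\kappa+\tfrac\nu4\big)+1-\beta_n+\tfrac34\nu\beta_n\Big)B^2=B^2.$$

Since $B_n\le B_{n+1}$, the induction is complete. Together with (7), this proves (6).

**Claim 4.** We have $t_n\to\infty$, $\sum a_n=\infty$ and $v_n\to v$. Moreover,

$$\text{if }\{x_n\}\text{ is bounded, then }\inf_nh_n>0\text{ and }\gamma_n/\beta_n\to\infty.\tag{8}$$

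If the increasing sequence $\{t_n\}$ were bounded, Claim 3 would make $\{u_n\}$ and $\{v_n\}$ bounded. Lemma 3(b) would then give $\inf h_n'>0$, contradicting $t_{n+1}=t_n+h_n'/2$. So $t_n\to\infty$. It follows that $\sum a_n=\infty$, because

$$a_n=\frac{t_{n+1}-t_n}{2t_n}\ge\frac12\log\frac{t_{n+1}}{t_n}.$$

By (6), $\limsup\|v_n-v\|\le12\Delta(m)$ for every $m\in\operatorname{ran}M$. So $v_n\to v$ by (5). Finally, (8) follows from Lemma 3(b) and $\gamma_n/\beta_n=\min\{h_n/\beta_n,\nu t_n/32\}$.

This proves (a). By Lemma 3, boundedness of $\{x_n\}$ also implies boundedness of $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$.

**Claim 5.** Assertion (b) holds.

The contraction $P_\Gamma f$ has a unique fixed point $p$. Take $q=p$ and $m=v$, so that $\Delta=0$. By Claim 3, $\ell=\limsup\|X_n\|$ is finite. Claim 1 and Lemma 2 give

$$\limsup\|U_n\|\le\sqrt2\,\ell,\qquad\text{and hence}\qquad\limsup Y_n\le3\ell.\tag{9}$$

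As in [26], inequality (4) and convexity give

$$\|X_{n+1}\|^2\le\beta_n\kappa\|X_n\|^2+(1-\beta_n)\|z_n-p\|^2+2\beta_n\langle f(p)-p,X_{n+1}\rangle.$$

Insert Claim 2 and $\|w_n-p\|^2\le\|X_n\|^2+o(\beta_n)$. We obtain

$$\|X_{n+1}\|^2\le(1-\nu\beta_n)\|X_n\|^2+\nu\beta_n(\xi_n+\chi_n),\tag{10}$$

where

$$\xi_n=\frac{Y_n}{16}\Big(\|w_n-p\|+\frac{Y_n}8\Big)+o(1),\qquad\chi_n=\frac2\nu\langle f(p)-p,X_{n+1}\rangle-\frac{(1-\beta_n)\gamma_n\pi_n}{2\nu\beta_n}.$$

By (9), $\limsup\xi_n\le33\ell^2/128\le\ell^2/2$.

We show that $\limsup\chi_n\le0$. Otherwise, there are $c>0$ and a subsequence along which $\chi_n\ge c$ and $y_n\rightharpoonup y$. Along it, $\gamma_n\pi_n/\beta_n$ is bounded, so $\pi_n\to0$ by (8). Lemma 3(a) and $\inf h_n>0$ then give $w_n-y_n\to0$ and $d_n\to0$.

Since $v_n+d_n\in My_n$ and $v_n+d_n\to v$, Lemma 1 gives $y\in\Gamma$. Along the same subsequence,

$$x_{n+1}-y_n=\beta_n(f(x_n)-z_n)-\gamma_nd_n+(w_n-y_n)\to0.$$

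Therefore $c\le\frac2\nu\langle f(p)-p,y-p\rangle\le0$, a contradiction.

Lemma 2 applied to (10) now gives $\ell^2\le\ell^2/2$, so $x_n\to p$. By (9), $U_n\to0$. By (7), $t_n(v_n-v)\to0$.

**Claim 6.** If $\{x_n\}$ is bounded, then $\Gamma\ne\emptyset$.

Let $m\in Mq$ be arbitrary. Since $\gamma_n\|d_n\|^2\le\pi_n\le\langle d_n,w_n-y_n\rangle$, expanding the square gives

$$\|z_n-q\|^2\le\|w_n-q\|^2-2\gamma_n\langle d_n,y_n-q\rangle.$$

Monotonicity gives $\langle d_n,y_n-q\rangle\ge\langle m-v_n,y_n-q\rangle$. Both $w_n-x_n$ and $x_{n+1}-z_n$ are $O(\beta_n)$. Hence

$$2\gamma_n\langle m-v_n,y_n-q\rangle\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+O(\beta_n).$$

By (8), $\beta_n=o(\gamma_n)$, and so $\sum\gamma_n=\infty$. Sum the last inequality over $n\le N$, divide by $2\sum_{n\le N}\gamma_n$, and use $v_n\to v$. This gives

$$\limsup_{N\to\infty}\langle m-v,\tilde y_N-q\rangle\le0,\qquad\tilde y_N=\frac{\sum_{n\le N}\gamma_ny_n}{\sum_{n\le N}\gamma_n}.$$

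The bounded sequence $\{\tilde y_N\}$ does not depend on $(q,m)$. Any weak cluster point $y$ of it satisfies $\langle v-m,y-q\rangle\ge0$ whenever $m\in Mq$. Maximality gives $v\in My$. This proves (c).

Finally, under the hypothesis of (d), Lemma 3 gives $(1-\sigma)\tau_*/8\le t_{n+1}-t_n\le\mu/2$. Since $t_1=8\mu$, the bounds on $t_n$ follow, and (b) gives the rate. □

**Remark 2.** If $VI(C,A)\ne\emptyset$, the limit in Theorem 1 is the one in [26]. If $VI(C,A)=\emptyset$, the argument of Claim 6, with $v_n$ and $v$ replaced by $0$ and $\gamma_n=h_n$, shows that the iterates (2) are unbounded. Some modification of (2) is therefore necessary. Note also that for globally Lipschitz $A$ and $n\beta_n\to\infty$, part (d) gives $\gamma_n=h_n$ for all large $n$.

Theorem 1 gives no rate for the residual at the iterates. To obtain one, we assume that $A$ is $L$-Lipschitz on $H$ and refine $(x_n,v_n)$. The refinement is the fast extragradient method of Lee and Kim [15], in the constrained form of Cai, Oikonomou and Zheng [9]. The potential function below is theirs. We give the full argument because the shifted problem to which we apply the method may have no solution.

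**Algorithm 2** (refinement; its variables are local).

**Initialization.** Given $a,b\in H$ and $n\ge1$, set $y_0=a$ and $g_0=0$.

**Step 1.** For $j=0,\dots,n-1$, compute

$$c_j=\frac{a+jy_j}{j+1},\qquad w_j=c_j-\frac{g_j}{j+1},\qquad y_{j+1}=P_C\Big(c_j-\frac{Aw_j-b}{2L}\Big),$$

$$g_{j+1}=(j+1)\Big(c_j-y_{j+1}+\frac{Ay_{j+1}-Aw_j}{2L}\Big).$$

**Step 2.** Return $\bar x=y_n$ and $\bar v=b+2Lg_n/n$.

**Lemma 4.** *Let $A$ be monotone on $C$ and $L$-Lipschitz on $H$. Then $\bar v\in M\bar x$. If $m\in Mq$ and $E=\|a-q\|+n\|b-m\|/(2L)$, then*

$$\|\bar x-q\|\le15E,\qquad\|\bar v-b\|\le14LE/n.$$

*Proof.* The definition of $y_j$ gives $b+2Lg_j/j\in My_j$ for $j\ge1$. Put $s_j=y_j-a$ and $e_j=(j+1)(Ay_{j+1}-Aw_j)/(2L)$. Then

$$(j+1)s_{j+1}+g_{j+1}=js_j+e_j,\tag{11}$$

and $(j+1)(y_{j+1}-w_j)=e_j-(g_{j+1}-g_j)$. Lipschitz continuity gives $\|e_j\|\le\frac12\|e_j-(g_{j+1}-g_j)\|$. Consequently,

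$$\|e_j\|\le\|g_{j+1}-g_j\|,\qquad2\langle e_j,g_{j+1}-g_j\rangle\le\|g_{j+1}-g_j\|^2.\tag{12}$$

Let $V_j=\frac12\|g_j\|^2+\langle g_j,s_j\rangle$. Monotonicity of $M$, followed by (11) and (12), gives

$$\begin{aligned}0&\le\langle jg_{j+1}-(j+1)g_j,\ s_{j+1}-s_j\rangle\\&=\langle g_j,s_j\rangle-\langle g_{j+1},s_{j+1}\rangle-\langle g_{j+1}-g_j,\ g_{j+1}-e_j\rangle\le V_j-V_{j+1}.\end{aligned}$$

For $j=0$ the first inequality is trivial. Thus $V_j\le V_0=0$ for all $j$.

Let $G=\max_{j\le n}\|g_j\|$. Monotonicity at $y_j$ and $q$ gives

$$\langle g_j,y_j-q\rangle\ge-\frac n{2L}\|b-m\|\,\|y_j-q\|.\tag{13}$$

Rewrite (11) as

$$(j+1)(y_{j+1}-q)+g_{j+1}=j(y_j-q)+(a-q)+e_j.$$

Take the inner product with $y_{j+1}-q$ and use (12) and (13). This gives

$$(j+1)\|y_{j+1}-q\|\le j\|y_j-q\|+E+2G.$$

Hence $\|y_j-q\|\le E+2G$ for all $j\le n$. Now $V_j\le0$ and (13) imply

$$\tfrac12\|g_j\|^2\le-\langle g_j,y_j-q\rangle+\langle g_j,a-q\rangle\le E(E+2G)+EG.$$

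So $G^2\le2E^2+6EG$, which gives $G\le7E$. Both bounds follow. □

**Theorem 2.** *Let $A$ be monotone on $C$ and $L$-Lipschitz on $H$. Let $(x_n,v_n)$ come from Algorithm 1, and let $(\bar x_n,\bar v_n)$ be the output of Algorithm 2 for the input $(x_n,v_n,n)$. Then $\bar v_n\in M\bar x_n$, and the following hold.*

(a) *There is a constant $K$, depending only on $\lambda,\sigma,L$, such that*
$$\|\bar v_n-v\|\le K\big(R(q)/n+\Delta(m)\big)\qquad\text{whenever }m\in Mq.$$
*In particular, $\bar v_n\to v$.*

(b) *If $\Gamma\ne\emptyset$, then $\bar x_n\to p=P_\Gamma f(p)$ and $\|\bar v_n-v\|=o(1/n)$.*

(c) *If $\Gamma=\emptyset$, then $\|\bar x_n\|\to\infty$.*

*Proof.* Lemma 4 and (5) give

$$\|\bar v_n-v\|\le8\|v_n-v\|+7\Delta(m)+\frac{14L}n\|x_n-q\|.\tag{14}$$

Now (6), Theorem 1(d) and (5) prove (a).

For (b), take $(q,m)=(p,v)$. By Theorem 1, $\|x_n-p\|+n\|v_n-v\|\to0$. Lemma 4 and (14) give both assertions.

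For (c), suppose that $\{\bar x_n\}$ has a bounded subsequence. Since $\bar v_n\to v$, Lemma 1 places a weak cluster point of that subsequence in $\Gamma$. □

**Remark 3.** It suffices to refine at $n=1,2,4,\dots$ and keep the latest output. The total cost up to iteration $n$ is then $O(n)$ evaluations and projections, and the rates keep their order.

For a worst-case bound, take $\lambda=1/(2L)$, $\sigma=1/2$, $f\equiv0$, $\kappa=0$, $\epsilon_n=0$ and $x_0=x_1=v_1=0$. Suppose that some $q\in\Gamma$ has $\|q\|\le D$, and that $\|v\|\le LD$. Then $R(q)\le11D$ and $t_n\ge n/(64L)$. By (6) and (14), both $\|v_n-v\|$ and $\|\bar v_n-v\|$ are at most an absolute constant times $LD/n$.

This order is optimal. The proof uses a standard resisting oracle and a cyclic shift, in the spirit of [18]. The method may return any vector.

**Theorem 3.** *Let $L,D>0$, $n\ge1$, $\dim H\ge2n$ and $C=H$. Suppose that a deterministic method evaluates $A$ at $n$ adaptively chosen points and returns $\hat v$. Then there is an affine monotone $L$-Lipschitz operator $A$, with $\|v\|\le LD$ and a least-squares solution of norm at most $D$, for which*

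$$\|\hat v-v\|\ge\frac{LD}{2n}.$$

*Proof.* Put $c=LD/\sqrt n$. For orthonormal $e_1,\dots,e_n$, define

$$A_\pm x=\frac L2\Big[\sum_{i<n}\langle x,e_i\rangle(e_i-e_{i+1})+\langle x,e_n\rangle(e_n\mp e_1)\Big]-ce_1.$$

On the span of the $e_i$, the linear part is $\frac L2(I-Q_\pm)$ with $Q_\pm$ orthogonal. It vanishes on the orthogonal complement. So $A_\pm$ are monotone and $L$-Lipschitz.

When the $j$th query $z_j$ arrives, choose a unit vector $e_j$ orthogonal to $z_1,\dots,z_j,e_1,\dots,e_{j-1}$, and answer

$$\frac L2\sum_{i<j}\langle z_j,e_i\rangle(e_i-e_{i+1})-ce_1.$$

At the end, $\langle z_j,e_i\rangle=0$ for all $i\ge j$. All answers therefore agree with both $A_+$ and $A_-$, and the method returns the same $\hat v$ for both.

The operator $A_-$ vanishes at $\frac cL\sum e_i$, which has norm $D$. So $v_-=0$.

The coordinates of every value of $A_+$ sum to $-c$. The shortest vector with this property is $v_+=-\frac cn\sum e_i$. It is the value of $A_+$ at $\frac c{Ln}\sum(n+1-2i)e_i$, which has norm at most $D$.

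Since $\|v_+-v_-\|=LD/n$, one of the two errors is at least $LD/(2n)$. □

## 4 Illustrations

The following examples are analytical; we report no numerical experiments.

**Example 1** (nonexpansive maps). Let $T:H\to H$ be nonexpansive, $A=I-T$ and $C=H$. By Theorem 1, Algorithm 1 converges strongly to a minimizer of $\|x-Tx\|$ whenever one exists.

The drift-corrected iterates $T^nx+nv$, which are used for affine maps in [17], do not have this property. On $\mathbb R$, take

$$Tx=x-\tfrac12\big(1+\max\{x,0\}\big).$$

This map is firmly nonexpansive, $v=1/2$ and $\Gamma=(-\infty,0]$. The orbit of $3$ is $3,1,0,-\frac12,-1,\dots$. Hence $T^n(3)+nv=1\notin\Gamma$ for all $n\ge2$.

**Example 2** (convex programs). Consider minimizing $\varphi$ over $\mathbb R^d$ subject to $g_i\le0$ for $i=1,\dots,k$. Assume that all these functions are convex and $C^2$. Put

$$C=\mathbb R^d\times\mathbb R^k_+,\qquad A(x,y)=\Big(\nabla\varphi(x)+\sum y_i\nabla g_i(x),\ -g(x)\Big).$$

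This operator is monotone on $C$ and Lipschitz on bounded sets. In general it is neither monotone nor Lipschitz on the whole space.

A shift $b=(b_1,b_2)$ replaces the objective by $\varphi-\langle b_1,\cdot\rangle$ and the constraints by $g+b_2\le0$. Suppose that there is a shortest shift for which the program has a Karush–Kuhn–Tucker pair. Then Algorithm 1 converges to that shift and to such a pair, including the multipliers.

**Example 3** (affine problems). Let $H=\mathbb R^d$, let $A$ be affine and monotone, and let $C$ be a polyhedron. The graph of $M$ is a finite union of polyhedra. So $\operatorname{ran}M$ is closed and $\Gamma\ne\emptyset$. Algorithm 1 therefore converges for *every* such problem, and Theorem 2(b) applies. This covers all monotone linear complementarity problems and the optimality systems of all linear and convex quadratic programs, feasible or not.

For $Ax=Qx-r$, $C=H$ and $f\equiv0$, the limit is the Moore–Penrose solution $Q^\dagger r$. It is obtained without evaluating $Q^{\mathsf T}$.

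## 5 Conclusions

One additional projection and contraction step per iteration removes the solvability assumption from the strong convergence theorem of Thong, Vinh and Cho. For operators that are monotone on $C$ and Lipschitz on bounded sets, the modified method always finds the minimal residual vector. It converges strongly exactly when a least-squares solution exists. For globally Lipschitz operators with a least-squares solution, the refined iterates have residual error $o(1/n)$, and their worst-case order $1/n$ is optimal among deterministic methods. The proofs use monotonicity of the shifted operators, so they do not cover pseudomonotone problems.
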